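# Identifying Deleted Records from Few Exact Ridge Responses in Federated Unlearning with Random ReLU Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridge-based federated unlearning, a client can submit known changes and learn from the classifiers that the server returns. Quan and Montana use this channel to recover the aggregate statistics of a deletion from $2\lceil d/c\rceil$ probe responses, where $d$ is the number of features and $c$ the number of classes. We show that a client can learn more from fewer responses, and we bound how far the improvement goes.

Suppose that the encoder is a random ReLU layer on $p$-dimensional inputs, arithmetic is exact, and one isolated deletion removes $n$ records whose inputs have a joint density. If the inputs are bounded away from parallel and $d$ exceeds $n+p$ by a polylogarithmic factor, then $(2\sqrt{np}+5p)/c+2$ responses determine every deleted input and label with high probability. This count depends on neither $d$ nor the retained data. Conversely, there is a distribution of retained data against which no adaptive attack recovers the inputs exactly from fewer than $\max\{2\sqrt{np},p\}/c-2$ responses.

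For Gaussian-perturbed inputs with $p\log p\ll d\le p^2/32$ and $c\le p\ll n$, we find the optimal count to leading order whenever $n$ is below $d^2/(2p)$ by a fixed factor. When $n$ exceeds that threshold by a fixed factor, no number of responses suffices. These are identifiability results, and we do not give an efficient decoder.

## 1 Introduction

Federated unlearning lets a participant withdraw records from a jointly trained model. When the model is a ridge classifier on frozen features, withdrawal can be exact. The server keeps a Gram matrix and a feature–label moment, subtracts the departing contribution, and solves for a new classifier [1].

Quan and Montana [2] showed that a client can turn this interface against other clients. Their attack identifies the server state before and after a deletion and subtracts the two states. They prove that $\lceil d/c\rceil$ responses per state are necessary and sufficient. Their necessity argument treats the state as an arbitrary matrix pair, and they note that it does not use the structure of actual datasets. For a class or client deletion, their attack returns an aggregate, which need not determine its members. This leaves two questions. How many responses are needed when the target is the deleted dataset itself? How large must a deletion be before its aggregate stops determining the records?

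Other reconstruction results use different observations. Bertran et al. [3] recover one deleted sample from two linear models, using public data to estimate the hidden Gram matrix. Iurada et al. [4] study smooth random features of width $d\gg np\log^2p$ with $n=O(p)$. They show that $n$ candidates whose features span the training features must each lie close to a training input. Amir et al. [5] prove that the sum of $2np+1$ generic analytic features determines every multiset of $n$ inputs, and that this worst-case guarantee fails for piecewise-linear features. Our client has no public sample and is given neither the span nor the sum of the deleted features. Its observations also depend on an unknown retained dataset of arbitrary size, and the width may be far below $np$.

The attack rests on the symmetry of the server state. Pairing a response column from before the deletion with one from after it gives an equation from which the retained data cancel. With $q$ columns on each side, the client obtains $q^2$ equations for $np$ unknown coordinates. The work lies in showing that these piecewise-quadratic equations have a unique solution, and that adaptive probes cannot supply substantially more equations.

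We make three contributions. First, for a wide random ReLU encoder, we show that $2\sqrt{np}/c+O(p/c+1)$ nonadaptive responses determine all deleted records. Second, we prove a lower bound with the same leading term for every adaptive attack, including attacks that change the Gram matrix. Third, for Gaussian-perturbed inputs in a stated range of widths, we determine the response complexity up to the threshold $n\approx d^2/(2p)$. The count in [2] is approached only at that threshold. All three results concern exact recovery in exact arithmetic.

## 2 Background

A record is a pair $(x,y)$ with $x\in\mathbb R^p$ and a one-hot label $y\in\mathbb R^c$. We assume $p\ge3$. Given a public encoder $\phi:\mathbb R^p\to\mathbb R^d$ and $\gamma>0$, the server in [1] forms

$$
A=\gamma I+\sum\phi(x)\phi(x)^\top,\qquad G=\sum\phi(x)y^\top,
$$

with sums over the retained records. It broadcasts the head $W=A^{-1}G$.

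Our positive results use

$$
\phi(x)=(Bx)_+,\tag{1}
$$

where $B\in\mathbb R^{d\times p}$ has independent $N(0,1/p)$ entries and is independent of the deleted inputs. Up to scale, this is the random ReLU layer of RanPAC [6], which [2] notes has the same ridge state. In that system, $x$ is the output of a pretrained backbone.

The nonlinearity is needed. With a linear encoder, a rotation that mixes three inputs of one class while preserving their sum changes neither $A$ nor $G$.

## 3 Threat Model

We use the interface and quiet interval of [2]. One deletion removes $(x_1,y_1),\dots,(x_n,y_n)$, no other honest update occurs, and $\gamma$ is fixed. Write $X=(x_1,\dots,x_n)$. Let $(A_1,G_1)$ and $(A_2,G_2)$ be the states before and after the deletion, with baseline heads $W_1$ and $W_2$. Then

$$
\Delta S=A_1-A_2=\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top,\qquad
\Delta G=G_1-G_2=\sum_{i=1}^n\phi(x_i)y_i^\top .
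$$

A probe of state $t\in\{1,2\}$ is a known total perturbation $(P,Q)$ with $P$ symmetric and $A_t+P\succ0$. Its response $W=(A_t+P)^{-1}(G_t+Q)$ satisfies

$$
(A_t+P)(W-W_t)=Q-PW_t.\tag{2}
$$

The client sees both baselines and $m_t$ probe responses from state $t$. We count $m_1+m_2$, which is $2\lceil d/c\rceil$ for the attack in [2]. Put $q_t=\min\{m_tc,d\}$. For integers $0\le a,b\le d$, define

$$
N(a,b)=\sum_{r=0}^{b-1}\min\{a,d-r\}=ab-\binom{(a+b-d)_+}{2}.\tag{3}
$$

### 3.1 Cancelling the Retained Data

Our attack uses only moment probes, meaning $P=0$. The client draws standard Gaussian matrices $Q_t\in\mathbb R^{d\times q_t}$, independently of each other and of all data. It submits the columns of $Q_t$ to state $t$ in groups of $c$ and then cancels its perturbation. By (2), it learns $R_t=A_t^{-1}Q_t$.

Since $A_t$ is symmetric, $R_1^\top A_1=Q_1^\top$ and $A_2R_2=Q_2$. Therefore

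$$
R_1^\top\Delta S\,R_2=Q_1^\top R_2-R_1^\top Q_2.\tag{4}
$$

This is a matrix analogue of Alessandrini's identity for inverse boundary problems [7]. Substituting $G_t=A_tW_t$ also gives

$$
R_1^\top(\Delta G-\Delta S\,W_2)=Q_1^\top(W_1-W_2).\tag{5}
$$

The deleted records are the only unknowns in (4) and (5).

We say that the responses *identify the deletion* if the true records are, up to order, the only dataset of at most $n$ records satisfying both equations. The client can then take the smallest solution, without knowing $n$ or $\gamma$. That solution also yields $(\Delta S,\Delta G)$, so the deletion can be replayed as in [2].

### 3.2 Identifying the Deleted Records

Let $\lambda(X)$ be the least eigenvalue of the $n\times n$ matrix with entries $\Pr_b[b^\top x_i>0,\ b^\top x_j>0]$, where $b$ is standard Gaussian. Put

$$
\ell=\lceil n/p\rceil,\qquad K=\lfloor d/p\rfloor,\qquad \rho_t=\lfloor q_t/p\rfloor .
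$$

**Theorem 1 (identification with a wide encoder).** Use the encoder (1). Suppose that $X$ has a density and $\lambda(X)\ge\lambda>0$ almost surely. If $\rho_1\rho_2\ge\ell+1$, then, for any labels and retained data, the responses identify the deletion with probability at least

$$
1-np^2(2\ell+1)\exp\!\left(-\frac{K\lambda}{2\ell+1}\right).
$$

In particular, for each $\kappa<1$ there is a constant $C_\kappa$ with the following property. Suppose that $X$ has a density, $|\cos\angle(x_i,x_j)|\le\kappa$ for all $i\ne j$, and $d\ge C_\kappa(n+p)\log^{3/2}(np)$. Then at most

$$
\frac{2\sqrt{np}+5p}{c}+2\tag{6}
$$

responses identify the deletion with probability at least $1-1/(np)$.

The next theorem allows many more deleted records than features. It applies to arbitrary inputs perturbed by noise of any fixed relative size.

**Theorem 2 (identification up to the equation count).** For each $\varepsilon\in(0,1)$ and $L\ge0$ there is a constant $C$ with the following property. Use the encoder (1), and let $x_i=\mu_i+\xi_i$, where the $\mu_i$ are fixed, $\|\mu_i\|\le L\sqrt p$, and the $\xi_i$ are independent standard Gaussian vectors. Suppose that

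$$
Cp\log p\le d\le p^2/32,\qquad q_1,q_2\ge Cp,\qquad np\le(1-\varepsilon)N(q_1,q_2).
$$

Then, for any labels and retained data, the responses identify the deletion with probability at least $1-1/p$.

Both proofs begin by fixing which neurons are active on each record. Equation (4) then becomes polynomial, and a rank condition implies that its solution is almost surely unique. This uniqueness holds against datasets with any other activation pattern.

The rank condition may be checked at any weights and inputs, even ones that do not produce the fixed pattern. Choosing coordinate vectors splits it into small problems about binary vectors, one for each pair of input coordinates. This split loses only lower-order terms in the equation count. Sections A–C of the supplement give the proofs.

### 3.3 A Lower Bound for Adaptive Probes

An adaptive client might try to make response directions from the two states coincide, or use Gram perturbations to obtain other equations. The following bound covers all such strategies.

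**Theorem 3 (necessary responses).** Fix the labels and any encoder that is analytic on an open set of full measure. Suppose that $(X,A_2,G_2)$ has a joint density. Consider any measurable, randomized, adaptive attack, which may know $n$, $\gamma$ and the labels. If it outputs the multiset of deleted inputs with positive probability, then

$$
np\le N(\bar q_1,q_2)+c\,\bar q_1,\qquad \bar q_1=\min\{q_1+c,d\},\tag{7}
$$

and $p\le c(m_1+m_2+2)$. Consequently $np\le c^2(m_1+1)(m_2+1)$ and

$$
m_1+m_2\ge\frac{\max\{2\sqrt{np},\,p\}}{c}-2.\tag{8}
$$

Actual retained datasets can satisfy the density assumption.

**Proposition 1 (realizable retained states).** Let $\phi(x)=(Bx)_+$, where any set of at most three rows of $B$ is linearly independent. There is a distribution on finite labelled datasets under which $(A,G)$ has a density.

Drawing the retained data from this distribution, independently of $X$, makes Theorem 3 apply to the settings of Theorems 1 and 2. Sections D and E prove these two statements.

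## 4 Probing Attack Complexity

**Sample-level probing.** For $n\le p$, Theorem 1 permits $\rho_1=1$ and $\rho_2=2$. Under its angle and width assumptions, the required number of responses lies between $p/c-2$ and $3p/c+2$. The input dimension replaces the feature dimension.

**Class- and client-level probing.** For $n\gg p\ge c$, bounds (6) and (8) agree to leading order. Theorem 2 extends this agreement to larger deletions.

Let $m^*$ be the least value of $m_1+m_2$ for which some attack outputs the deleted records with probability at least $1/2$ against every distribution of retained data. That distribution may depend on the encoder.

**Corollary 1 (response complexity).** Take the encoder and inputs of Theorem 2 with $L$ fixed. Let $p\to\infty$ with

$$
c\le p,\qquad n/p\to\infty,\qquad d/(p\log p)\to\infty,\qquad d\le p^2/32.
$$

Put $\theta=2np/d^2$ and fix $\delta>0$. If $\theta\le1-\delta$, then

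$$
m^*=(1+o(1))\,\frac{2d}{c}\,F(\theta),\qquad
F(\theta)=\begin{cases}\sqrt{\theta/2},&\theta\le1/2,\\[2pt]1-\sqrt{(1-\theta)/2},&\theta\ge1/2.\end{cases}
$$

If $\theta\ge1+\delta$, then no number of responses suffices for large $p$.

**Proof.** The function $F$ is the inverse of $g(u)=2u^2-(2u-1)_+^2$, which is increasing on $[0,1]$. By (3), $a+b\le2ud$ implies

$$
N(a,b)\le(1+O(1/d))\,g(u)d^2/2.
$$

Also $N(a,a)\ge g(a/d)d^2/2$.

Fix a small $\varepsilon>0$. For $\theta\le1-\delta$, multiplying $u=F(\theta)$ by $1\pm\varepsilon$ changes $g(u)$ by a factor bounded away from one. Moreover, $dF(\theta)=\Theta(\sqrt{np})\gg p\ge c$. Hence Theorem 2 applies with $m_1=m_2=\lceil(1+\varepsilon)dF(\theta)/c\rceil$.

If instead $m_1+m_2\le2(1-\varepsilon)dF(\theta)/c$, the right side of (7) is at most $N(q_1,q_2)+o(np)$, which is below $np$. Theorem 3 and Proposition 1 then rule out recovery.

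Finally, the right side of (7) never exceeds $d(d+1)/2+cd$. This proves the last claim. ∎

For $\theta\le1/2$, the optimal count is $(2+o(1))\sqrt{np}/c$. It improves on state differencing by a factor of about $d/\sqrt{np}$.

## 5 Discussion and Conclusions

A response limit that prevents state identification need not protect deleted records. The number of available equations grows with the product of the response counts on the two sides of a deletion, and a large retained dataset does not reduce it. Under our assumptions, a class or client deletion exposes each of its records in addition to permitting replay.

The lower bound also shows what the client cannot do. Without a probe before the deletion, (7) forces $np\le c(d+c)$, however long the client probes afterwards.

The results have clear limits:

- They prove uniqueness, but give no polynomial-time solver for (4) and no guarantee for rounded broadcasts.
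- The attack needs a quiet interval and unverified moment probes, as does the unrestricted attack of [2].
- Theorem 3 concerns exact recovery. It does not exclude approximate recovery from fewer responses.
- The probability bounds in Theorems 1 and 2 need a large ratio $d/p$. At $p=768$, $d=10^4$, $c=10$ and $n=5000$, bound (8) requires at least 390 responses, while state differencing uses 2,000. Our theorems do not certify an improvement at that particular size.

---

# Supplementary Material

We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. In particular, a matrix with polynomial entries attains its maximum rank on an open set of full measure.

## A Identification from Activation Masks

### A.1 A Rank Condition for Uniqueness

The *mask* of an input $x$ is the vector $s\in\{0,1\}^d$ marking the positive coordinates of $Bx$. For any $s$, define polynomial maps on all of $\mathbb R^p$ by

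$$
\phi_s(x)=\operatorname{diag}(s)Bx,\qquad \psi_s(x)=R_1^\top\phi_s(x)\phi_s(x)^\top R_2 .
$$

Fix masks $s_1,\dots,s_n$. For $\Omega\in\mathbb R^{q_1\times q_2}$, let $H_i(\Omega)$ be the symmetric matrix with $\langle\Omega,\psi_{s_i}(x)\rangle=x^\top H_i(\Omega)x$. For each $a\le n$, consider the linear map

$$
\Omega\longmapsto\Big(H_a(\Omega),\ \big(H_i(\Omega)x_i\big)_{i\ne a}\Big)\in\mathrm{Sym}_p\times(\mathbb R^p)^{n-1}.\tag{9}
$$

Call the masks *regular* if all $n$ maps are onto for some $(B,X,R_1,R_2)$. That choice need not produce the given masks.

The next result adapts the Hessian criterion for tensor identifiability [8] to a piecewise-quadratic map.

**Proposition 2 (regular masks imply identification).** Suppose that $\max\{q_1,q_2\}>p$. For almost every $(B,X,R_1,R_2)$ whose actual masks are regular, the responses identify the deletion.

**Proof.** There are finitely many mask lists. Fix a regular list $(s_i)_{i\le n}$ and a competing list $(s'_j)_{j\le n'}$ with $n'\le n$. Put

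$$
\Phi(X)=\sum_i\psi_{s_i}(x_i),\qquad \Phi'(X')=\sum_j\psi_{s'_j}(x'_j).
$$

A dataset with the competing masks satisfies (4) exactly when $\Phi'(X')=\Phi(X)$. The set of parameters where identification fails is semialgebraic, so Fubini's theorem applies to it.

For almost every $(B,R_1,R_2)$, the maps (9) are onto and all $x_i$ are nonzero on an open set $O$ of full measure. Fix such parameters. The gradient of $\langle\Omega,\Phi\rangle$ is $2(H_i(\Omega)x_i)_i$. On $O$ it takes every value as $\Omega$ varies, so $D\Phi$ is injective there.

*Step 1: a solution extends to a local change of coordinates.* Cover $O$ by countably many open sets on each of which $\Lambda\Phi$ is a diffeomorphism onto an open set, for some linear map $\Lambda$ into $\mathbb R^{np}$. By Sard's theorem, $\Lambda\Phi(X)$ is a regular value of $\Lambda\Phi'$ for almost every $X$ in such a set.

For these $X$, any solution $X'$ has $n'=n$. It also lies in a ball $O'$, with rational centre and radius, on which $\Lambda\Phi'$ is a diffeomorphism. The map

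$$
g=(\Lambda\Phi'|_{O'})^{-1}\circ\Lambda\Phi
$$

is an analytic local diffeomorphism with $g(X)=X'$.

Only countably many such maps occur. On each component of the domain of each one, $\Phi'\circ g-\Phi$ vanishes either identically or on a null set. After discarding those null sets, every solution satisfies $\Phi'\circ g=\Phi$ near $X$.

*Step 2: the summands agree.* The derivatives $D\Phi(X)$ and $D\Phi'(X')$ have the same range. Let $\Omega$ be orthogonal to that range, and define $H'_j(\Omega)$ from $s'_j$ as above. Then $H_ix_i=0$ and $H'_jx'_j=0$ for all $i$ and $j$. Because these gradients vanish, differentiating twice gives

$$
\operatorname{diag}(H_1,\dots,H_n)=Dg^\top\operatorname{diag}(H'_1,\dots,H'_n)\,Dg .
$$

Thus $v^{(j)}=Dg^{-1}(0,\dots,x'_j,\dots,0)$ satisfies $H_av^{(j)}_a=0$ for every $a$ and every such $\Omega$.

By (9), we may choose $\Omega$ so that $H_a$ is the orthogonal projection onto $x_a^\perp$. Hence $v^{(j)}_a=\tau_{ja}x_a$ for a scalar $\tau_{ja}$. Apply $D\Phi=D\Phi'Dg$ to $v^{(j)}$ and use $D\psi_s(x)x=2\psi_s(x)$. This gives

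$$
\psi_{s'_j}(x'_j)=\sum_a\tau_{ja}\,\psi_{s_a}(x_a).\tag{10}
$$

The same argument applies at every nearby point, so (10) holds near $X$ with analytic coefficients $\tau_{ja}$.

Differentiate (10) at $X$ and reduce modulo the span of the $\psi_{s_a}(x_a)$. The terms containing derivatives of $\tau_{ja}$ disappear. Since $D\Phi$ is injective, the right side has rank $(p-1)\,\#\{a:\tau_{ja}\ne0\}$. The left side has rank at most $p<2(p-1)$. Each row of $\tau$ therefore has at most one nonzero entry.

Injectivity of $D\Phi$ also makes the $\psi_{s_a}(x_a)$ linearly independent. Summing (10) over $j$ then shows that each column of $\tau$ sums to one. So $\tau$ is a permutation matrix.

*Step 3: the inputs agree.* Now suppose that both lists are the actual masks of their datasets. After reordering,

$$
R_1^\top\phi(x'_i)\phi(x'_i)^\top R_2=R_1^\top\phi(x_i)\phi(x_i)^\top R_2\ne0 .
$$

Choose $t$ with $q_t>p$. Equality of these rank-one matrices gives $R_t^\top\phi(x'_i)=\sigma R_t^\top\phi(x_i)$ for a scalar $\sigma$.

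The finitely many spaces $\operatorname{range}(\phi_{s'})+\mathbb R\phi(x_i)$ have dimension at most $p+1$. Almost every $R_t^\top$ is injective on all of them. Hence $\phi(x'_i)=\sigma\phi(x_i)$. The displayed equality forces $\sigma^2=1$, and nonnegativity forces $\sigma=1$.

It follows that $\phi_{s_i}(x'_i-x_i)=0$. The injective map $D\psi_{s_i}(x_i)$ vanishes on $\ker\phi_{s_i}$, so $x'_i=x_i$.

*Step 4: the labels agree.* A second labelling satisfying (5) would give a nonzero $e\in\{0,\pm1\}^n$ with

$$
R_1^\top\sum_i e_i\phi_{s_i}(x_i)=0.
$$

Regularity implies $q_1\ge1$ and $s_i\ne0$ for every $i$. The left side is therefore a nonzero polynomial map of $(B,X,R_1)$, so the equation holds only on a null set. ∎

In our attack, $(B,X)$ has a density. Given the encoder and all data, $(R_1,R_2)$ is an invertible linear image of $(Q_1,Q_2)$. Thus $(B,X,R_1,R_2)$ has a joint density for any retained data. To prove Theorems 1 and 2, it remains to bound the probability that the masks are not regular.

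### A.2 Splitting the Rank Condition

Fix disjoint sets $J_1,\dots,J_p$ of $K$ neurons each. Partition the records into sets $I_1,\dots,I_p$ of size at most $\ell$. Given matrices $\Gamma_{t\alpha}\in\mathbb R^{\rho_t\times K}$, put $u_{t\alpha}(s)=\Gamma_{t\alpha}\,s|_{J_\alpha}$ and

$$
v_{\alpha\alpha}(s)=u_{1\alpha}u_{2\alpha}^\top,\qquad
v_{\alpha\beta}(s)=\big(u_{1\alpha}u_{2\beta}^\top,\ u_{1\beta}u_{2\alpha}^\top\big)\quad(\alpha<\beta).
$$

**Lemma 1 (block test).** Suppose that, for every $\alpha\le\beta$ and every $a$, some choice of the matrices $\Gamma$ makes

$$
v_{\alpha\beta}(s_i),\qquad i\in I_\alpha\cup I_\beta\cup\{a\},\tag{11}
$$

linearly independent. Then the masks are regular.

**Proof.** Each requirement is a polynomial rank condition, so one choice of $\Gamma$ meets them all. Set the rows of $B$ in $J_\alpha$ equal to $e_\alpha^\top$, and set all other rows to zero. Put $x_i=e_\alpha$ for $i\in I_\alpha$. Let $R_t^\top$ be block diagonal with blocks $\Gamma_{t\alpha}$, padded with zeros.

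For $\xi\in\mathbb R^p$, block $(\alpha,\beta)$ of $\psi_s(\xi)$ is then $\xi_\alpha\xi_\beta\,u_{1\alpha}u_{2\beta}^\top$. Hence the coefficient of $\xi_\alpha\xi_\beta$ in $\xi^\top H_i(\Omega)\xi$ is $\langle\Omega^{\alpha\beta},v_{\alpha\beta}(s_i)\rangle$, where the pieces $\Omega^{\alpha\beta}$ for $\alpha\le\beta$ use disjoint entries of $\Omega$.

The map (9) reads this coefficient only when $i\in I_\alpha\cup I_\beta\cup\{a\}$. By independence in (11), all the coefficients that it reads can be prescribed freely. ∎

## B Identification with a Wide Encoder

We use the following case of the matrix Chernoff bound [9, Theorem 1.1]. Suppose that independent positive semidefinite matrices have order at most $\nu$ and norm at most $\nu$, and that their expected sum is at least $\mu I$. Then their sum is singular with probability at most $\nu e^{-\mu/\nu}$.

**Proof of Theorem 1.** Since $\rho_1\rho_2\ge2$, we have $\max\{q_1,q_2\}>p$.

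Condition on $X$, put $\nu=2\ell+1$, and fix $I=I_\alpha\cup I_\beta\cup\{a\}$. Each neuron in $J_\alpha$ gives an independent vector $z\in\{0,1\}^I$ recording the inputs on which it is active. We have $\|z\|^2\le\nu$, and the least eigenvalue of $\mathbb E zz^\top$ is at least $\lambda$. These $K$ vectors therefore span $\mathbb R^I$ except with probability $\nu e^{-K\lambda/\nu}$. Take a union bound over the $np^2$ ordered triples $(\alpha,\beta,a)$.

Outside the failure event, the vectors $s_i|_{J_\alpha}$ for $i\in I$ are independent, and so are the vectors $s_i|_{J_\beta}$. We may then prescribe all $u_{t\alpha}(s_i)$ and $u_{t\beta}(s_i)$ freely. Choose them so that the vectors in (11) are distinct coordinate vectors. There are $\rho_1\rho_2\ge\ell+1$ coordinates when $\alpha=\beta$ and $2\rho_1\rho_2\ge2\ell+1$ otherwise. Lemma 1 and Proposition 2 give the first claim.

For the second claim we use a standard kernel estimate. Let $\Theta$ be the matrix of pairwise cosines. The matrix defining $\lambda(X)$ has entries $\frac14+\frac1{2\pi}\arcsin\Theta_{ij}$, and

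$$
\arcsin z=\sum_{k\ge0}a_kz^{2k+1},\qquad a_k\asymp(k+1)^{-3/2}.
$$

Every entrywise power of $\Theta$ is positive semidefinite. By diagonal dominance, the power $2k+1$ has least eigenvalue at least $1/2$ once $n\kappa^{2k+1}\le1/2$. Summing over these $k$ gives $\lambda(X)\ge c_\kappa/\sqrt{\log(2n)}$ for some $c_\kappa>0$.

Since $p\nu\le3(n+p)$, a large $C_\kappa$ ensures both $K\ge\nu$ and a failure probability of at most $1/(np)$. Finally, take

$$
m_1=m_2=\Big\lceil \frac pc\,\big\lceil\sqrt{\ell+1}\,\big\rceil\Big\rceil .
$$

Then $\rho_1\rho_2\ge\ell+1$. The inequality $\lceil\sqrt{\ell+1}\rceil\le\sqrt{n/p}+\sqrt2+1$ gives (6). ∎

## C Identification up to the Equation Count

The following lemma is a quadratic version of Odlyzko's subspace bound [10]. Baldi and Vershynin [11] prove related independence results for random Boolean tensors.

**Lemma 2 (common zeros of quadratic forms).** Let $z_1,\dots,z_k$ be independent bits. Suppose that all but at most $h$ of them take each value with probability at least $\pi_0$. Let $\mathcal Q$ be a space of quadratic forms without square terms, with $\dim\mathcal Q\ge4kh$. Then all forms in $\mathcal Q$ vanish at $z$ with probability at most $(k+1)(1-\pi_0)^h$.

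**Proof.** Order the monomials $z_jz_{j'}$ with $j>j'$ lexicographically, and take a basis with distinct largest monomials. A basis form with largest monomial $z_jz_{j'}$ can be written as

$$
z_j\,f(z_1,\dots,z_{j'})+g(z_1,\dots,z_{j-1}),
$$

where $f$ is linear and involves $z_{j'}$. Call $j$ *rich* if at least $2h$ basis forms have this first index. There are at least $2h$ rich indices, since otherwise $\dim\mathcal Q<4kh$.

Fix a rich $j$. For all its forms $f$ to vanish, $2h$ distinct bits must take values determined by earlier bits. This has probability at most $(1-\pi_0)^h$. The union over $j$ contributes at most $k(1-\pi_0)^h$.

In the remaining case, each rich $j$ has some $f\ne0$, and $z_j$ must take the one value that makes the corresponding quadratic form vanish. That value is determined by $z_1,\dots,z_{j-1}$. Exposing the bits in order bounds this case by $(1-\pi_0)^h$. ∎

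**Proof of Theorem 2.** We verify Lemma 1. Put

$$
\eta=\varepsilon/2,\qquad r=(\rho_1+\rho_2-K)_+,\qquad T=\rho_1\rho_2-\binom{r+1}2 .
$$

*Step 1: counting.* We have $p\rho_t\ge q_t-p$ and $pr\le(q_1+q_2-d)_++p$. Also $(q_1+q_2-d)_+\le\min\{q_1,q_2\}$, so $N(q_1,q_2)\ge q_1q_2/2\ge C^2p^2/2$. Expanding gives

$$
p^2T\ge N(q_1,q_2)-3p(q_1+q_2)\ge(1-12/C)\,N(q_1,q_2).
$$

For large $C$, the hypothesis on $n$ therefore implies $\ell+1\le(1-\eta)T$.

Set $T_{\alpha\alpha}=T$ and $T_{\alpha\beta}=2\rho_1\rho_2-r^2\ge2T$ for $\alpha<\beta$. Each family (11) then has at most $(1-\eta)T_{\alpha\beta}$ members.

*Step 2: choosing $\Gamma$.* Fix $\alpha\le\beta$, and put $J=J_\alpha\cup J_\beta$ and $k=|J|$. Let $\mathcal E$ be the set of monomials $z_jz_{j'}$ with $j\in J_\alpha$, $j'\in J_\beta$ and $j\ne j'$. Then $|\mathcal E|\ge K^2/4$. Call $Z\subseteq\{0,1\}^J$ *thin* if these monomials, viewed as functions on $Z$, span fewer than $(1-\eta)|\mathcal E|$ dimensions.

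We claim that one deterministic choice of $\Gamma$ gives

$$
\dim\operatorname{span}\{v_{\alpha\beta}(z):z\in Z\}\ge(1-\eta)T_{\alpha\beta}\tag{12}
$$

for every $Z$ that is not thin. There are finitely many such sets, and each gives a polynomial rank condition. It therefore suffices to find a separate $\Gamma$ for each $Z$.

Choose a set $\mathcal B\subseteq\mathcal E$ of at least $(1-\eta)|\mathcal E|$ monomials that are independent on $Z$. In each neuron group, let the two matrices $\Gamma$ select $\rho_1$ and $\rho_2$ coordinates, with exactly $r$ in common. The entries of $v_{\alpha\beta}$ then include exactly $T_{\alpha\beta}$ distinct members of $\mathcal E$.

Permute each group independently and uniformly. These permutations act transitively on $\mathcal E$, so on average at least $(1-\eta)T_{\alpha\beta}$ selected monomials lie in $\mathcal B$. Some selection attains the average, which proves (12).

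*Step 3: thin sets are unlikely.* We use two Gaussian estimates. A standard Gaussian vector in $\mathbb R^k$ has norm above $2\sqrt k$ with probability at most $e^{-k/2}$. For $k\le p$, a $k\times p$ matrix with independent $N(0,1/p)$ entries has all singular values within $\sqrt{k/p}+\tau$ of one, except with probability $2e^{-p\tau^2/2}$ [12, Theorem II.13].

Here $K\le k\le2K\le p/16$. Let $B_J$ consist of the rows of $B$ indexed by $J$. Except with probability $p^2(2e^{-p/32}+ne^{-K/2})$, every $B_J$ has singular values in $[1/2,3/2]$ and satisfies $\|B_J\mu_i\|\le2L\sqrt k$ for all $i$. Condition on such a $B$.

The vector $B_Jx_i$ has the law of $\zeta/2+w$, where

$$
w=B_J\mu_i+(B_JB_J^\top-I/4)^{1/2}\zeta'
$$

and $\zeta,\zeta'$ are independent standard Gaussian vectors. Except with probability $e^{-K/2}$, we have $\|w\|\le(2L+3)\sqrt k$. Given such a $w$, the bits of $s_i|_J$ are independent.

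Put $h=\lfloor\eta K/32\rfloor$, so that $k/h\le128/\eta$ for large $C$. At most $h$ coordinates of $w$ exceed $(2L+3)\sqrt{128/\eta}$ in absolute value. Every other bit takes each value with probability at least some $\pi_0=\pi_0(\eta,L)>0$.

If $Z$ is thin, the combinations of $\mathcal E$ that vanish on $Z$ form a space of dimension greater than $\eta K^2/4\ge4kh$. Lemma 2 gives

$$
\Pr[s_i|_J\in Z\mid B]\le e^{-K/2}+(2K+1)(1-\pi_0)^h.\tag{13}
$$

*Step 4: exposing the records.* Given $B$, the masks are independent. Expose the members of (11) one at a time. At each step, the earlier vectors span fewer than $(1-\eta)T_{\alpha\beta}$ dimensions. By (12), the set of $z$ for which $v_{\alpha\beta}(z)$ lies in their span is thin. So (13) bounds the probability of a dependence at that step.

There are at most $p^2n^2$ steps over all families, and $n\le d^2\le p^4$. The total failure probability is at most $p^{O(1)}e^{-c_0K}$ for some $c_0=c_0(\varepsilon,L)>0$. This is below $1/p$ for large $C$. Lemma 1 and Proposition 2 complete the proof. ∎

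## D Adaptive Probes

**Lemma 3 (adaptive analytic measurements).** Let $\mathcal X\subseteq\mathbb R^k$ be a Borel set. Suppose that a deterministic procedure evaluates at most $k'<k$ real functions at its input $X\in\mathcal X$. Each function and its domain are chosen from the earlier values. The domain is open and contains $X$, and the function is analytic there. If each sequence of values arises from only finitely many points of $\mathcal X$, then $\mathcal X$ is null.

**Proof.** We induct on $k'$. If $k'=0$, the set is finite. Otherwise, consider a connected component of the domain of the first function.

If the function is constant there, apply the induction hypothesis to the remaining evaluations. If it is not, its critical set is null. Cover the rest of the component by countably many analytic charts in which the function is the last coordinate. On each slice, the induction hypothesis applies with dimension $k-1$ and $k'-1$ evaluations. Fubini's theorem finishes the proof. ∎

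**Proof of Theorem 3.** Fix the attack's random seed. We show that its view can be simulated, up to absolute continuity, from few analytic measurements of $X$. The Schur-complement conditioning in Step 1 is in the spirit of Braverman et al. [13].

After $W_1$ is observed, process the response differences one column at a time. By (2), each probe column has the form

$$
u=(A_t+P)^{-1}z,
$$

where $P$ and $z$ are determined by the history. The deletion itself gives

$$
A_2(W_1-W_2)=\Delta G-\Delta S\,W_1 .
$$

It therefore contributes $c$ columns of the same form, with $t=2$, $P=0$ and $z$ analytic in $X$.

Let $\mathcal U$ be the span of the earlier columns. Their equations determine the restrictions of $A_1$ and $A_2=A_1-\Delta S$ to $\mathcal U$ as analytic functions of $X$. We compute these functions from the columns that enlarged $\mathcal U$, which form a basis.

*Step 1: the law of a new column.* Condition on $X$. Then $(A_1,W_1)$ has a density. We claim that, given the history, $A_1$ has a density on the affine space of symmetric matrices with the prescribed restriction to $\mathcal U$. This holds initially.

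For the next column, use the decomposition $\mathcal U\oplus\mathcal U^\perp$ to write

$$
A_t+P=\begin{pmatrix}M&E^\top\\E&\Sigma+EM^{-1}E^\top\end{pmatrix}.
$$

The blocks $M\succ0$ and $E$ are determined by $X$ and the history, while $\Sigma\succ0$ has a density. Solving for $u$ gives

$$
u^\perp=\Sigma^{-1}w,\qquad u^\parallel=M^{-1}(z^\parallel-E^\top u^\perp),\qquad
w=z^\perp-EM^{-1}z^\parallel.\tag{14}
$$

If $w=0$, then $u^\perp=0$ and the conditional law of $A_1$ is unchanged.

If $w\ne0$, the map $\Sigma\mapsto\Sigma^{-1}w$ is a submersion, because $\dot\Sigma\mapsto-\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}w$ is onto. Its fibres are open subsets of the affine spaces $\{\Sigma:\Sigma u^\perp=w\}$. By the coarea formula, $u^\perp$ has a density on $\mathcal U^\perp$, and $\Sigma$ has a conditional density on the fibre. This proves the claim by induction.

*Step 2: the simulation.* The simulator draws $W_1$ with standard Gaussian entries. For each column, it tosses a fair coin. It sets $u^\perp$ either to zero or to the projection onto $\mathcal U^\perp$ of a fresh standard Gaussian vector. It then completes the column as follows.

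- *Before the deletion*, $M$, $E$ and $z$ do not depend on $X$. Formula (14) for $u^\parallel$ needs no measurement.
- *For each deletion column*, it measures the coordinates of $u^\parallel$ in (14). These $c$ columns need at most $c\bar q_1$ measurements in total.
- *After the deletion*, let $\mathcal V\subseteq\mathcal U$ be the span of the earlier post-deletion probe columns. The history alone determines $A_2$ on $\mathcal V$. If $z\in(A_2+P)\mathcal V$, the simulator outputs the known solution and measures nothing. Otherwise, it measures the coordinates of $u^\parallel$ in $\mathcal U\cap\mathcal V^\perp$.

In the last case, the component of $u$ in $\mathcal V$ follows from the known equations

$$
\big((A_2+P)v\big)^\top u=v^\top z\qquad(v\in\mathcal V),
$$

because $A_2+P$ is positive definite on $\mathcal V$. The number of measurements is $\dim\mathcal U-\dim\mathcal V\le\min\{\bar q_1,d-\dim\mathcal V\}$. On a real history, this case increases $\dim\mathcal V$ by one, which can happen at most $q_2$ times.

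By (3), a real history therefore needs at most $N(\bar q_1,q_2)+c\bar q_1$ measurements. The simulator aborts if it would exceed this budget or if a required inverse does not exist. Neither occurs on a real history. Each measurement is analytic on the open set where the encoder is analytic at every input and $\det M\ne0$.

By Step 1, each real conditional law is absolutely continuous with respect to its simulated counterpart. Hence the same holds for the whole transcript, for almost every $X$.

*Step 3: counting.* Suppose that (7) fails, and fix the simulator's randomness. The attack's output is then a function of fewer than $np$ measured values. Each output is correct for at most $n!$ ordered inputs $X$. By Lemma 3, the set of $X$ on which the simulation succeeds is null.

By Fubini's theorem, the simulated success probability is zero for almost every $X$. Absolute continuity gives the same conclusion for the real attack. This proves (7).

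*Step 4: one record.* Condition on $x_2,\dots,x_n$ and put $f=\phi(x_1)$. Use the same simulation, but measure only $W_1^\top f$ and, for each column, $f^\top u^\perp$. The simulator then knows $f^\top v$ for every $v\in\mathcal U+\mathbb Ru^\perp$.

Each vector $z$, and each $A_tv$ with $v\in\mathcal U$, is a known vector plus a known multiple of $f$. Thus $M$, $E^\top u^\perp$ and $z^\parallel$ are known, and (14) supplies $u^\parallel$.

This uses at most $c(m_1+m_2+2)$ measurements. Repeating Step 3 in $\mathbb R^p$ shows that $p\le c(m_1+m_2+2)$.

Finally, the right side of (7) is at most $\bar q_1(q_2+c)\le c^2(m_1+1)(m_2+1)$. The arithmetic–geometric mean inequality and Step 4 give (8). ∎

## E Realizable Retained States

**Proof of Proposition 1.** Functions $(b^\top x)_+$ with nonzero, pairwise nonparallel vectors $b$ are linearly independent, because each has a kink at points where the others are smooth.

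We show that the derivatives of $x\mapsto(\phi(x)\phi(x)^\top,\phi(x)y^\top)$, over all smooth points and labels, span $\mathrm{Sym}_d\times\mathbb R^{d\times c}$. Suppose that $(\Omega,V)$ annihilates them, with $\Omega$ symmetric. Then $\phi^\top\Omega\phi+\phi^\top Vy$ is constant on every activation cone. The two terms are homogeneous of degrees two and one, so both vanish identically. Linear independence gives $V=0$.

Let $b_j^\top$ be row $j$ of $B$. Take a point of $b_j^\perp$ that lies on no other activation hyperplane. Subtract the quadratic pieces of $\phi^\top\Omega\phi$ on the two sides of $b_j^\perp$, and divide by $b_j^\top x$. Near that point,

$$
\Omega_{jj}\,b_j^\top x+2\sum_{k\ne j}\Omega_{jk}(b_k^\top x)_+=0.
$$

By continuity, the sum over $k$ vanishes on all of $b_j^\perp$. The projections of the other rows onto $b_j^\perp$ are nonzero and pairwise nonparallel. Hence $\Omega_{jk}=0$ for $k\ne j$, and the display then gives $\Omega_{jj}=0$.

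Some finite dataset therefore makes the map from its inputs to $(A,G)$ a submersion. Keep its labels and draw its inputs uniformly from a small neighbourhood. The resulting state has a density. ∎
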